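# Relay autotuning of PI control is stabilizing and constant-factor optimal for plants with dead time and convex impulse response

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relay autotuner closes a relay around an unknown plant, measures the amplitude and period of the oscillation, and inserts them into the Ziegler–Nichols formulas. We prove that this procedure works for every stable continuous-time plant whose impulse response is convex after a positive dead time, with no restriction on order or time constants. A noise-free experiment started from a steady state converges to a unique slow self-oscillation, and the resulting PI controller stabilizes the plant. If the relay hysteresis is at most half the amplitude, the closed loop is also uniformly robust and optimal up to one numerical factor, which we do not optimize. Optimality holds in every $L^p$ norm, for set-point steps, for nonnegative nonincreasing loads and for the worst-case load gain. The comparison is with all causal feedback controllers, including nonlinear ones designed with full knowledge of the plant. If convexity is weakened to monotonicity, no rule that turns the oscillation into a rational controller with integral action can guarantee stability.

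## I. Introduction

The relay autotuner of Åström and Hägglund [1] is a principal application of self-oscillations in control and has long been used in industry [2]. It compresses an unknown plant into two numbers, an amplitude and a period, and converts them into a controller by a rule such as that of Ziegler and Nichols [3]. Its usual justification is a describing function approximation. A rigorous one has to show that the experiment settles, that the tuned loop is stable, and that little is lost by using only two numbers and a PI controller.

On the first question, conditions for the existence and local stability of limit cycles are given in [4], and global stability of a given plant can be certified numerically [5]. Global results for whole classes are known for first-order systems with delay [6], for second-order nonminimum phase plants [7], and for plants whose step response resembles that of the latter, under an $\ell^1$ condition on the iteration of switching times [8]. Periodic solutions have also been studied for thermostat equations [9], [10].

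The other two questions have mostly been examined on low-order models or test batches [11]. Stability of classical tuning rules is analyzed in [12] for first-order plants with dead time. Schlegel [13] designs robust controllers for all series connections of lags that share an exactly known frequency response point. PID control is compared numerically with optimal linear control in [14]. We know of no earlier result that answers all three questions on a class of unbounded order.

Our starting point is the work of Tong, Grussler and Chong [15], [16] on discrete-time relay loops whose impulse response decreases after a delay $P_d$. For convex impulse responses and $P_d>1$, they show that unimodal self-oscillations of period $P\ge P_d$ satisfy $2P_d\le P\le 4P_d+2$. We read this as an identification statement. On the convex class, the relay finds the dead time up to a factor of about two, whatever the order of the plant. Since dead time limits every feedback controller, the experiment might already contain all that is needed for near-optimal control.

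We prove that it does, in continuous time. For stable plants with dead time and convex impulse response, an experiment started from a steady state converges (Theorem 1), and the Ziegler–Nichols PI controller, with its original coefficients, is stabilizing (Theorem 2). If the hysteresis is at most half the amplitude, its robustness is uniform over the class, and no causal controller improves its set-point or load performance by more than a numerical factor (Theorems 2 and 3). No PI tuning rule has a corresponding stability guarantee for merely nonincreasing impulse responses, or for two lags in series with dead time (Theorem 4).

Section II fixes the notation and Section III states the problem. Section IV describes the relay loop by a nonexpansive map, and Section V contains the main results. Section VI concludes, and the proofs follow in the appendix.

## II. Preliminaries

### A. Notations

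We write $x_+=\max\{x,0\}$, and $\|\cdot\|_p$ is the norm of $L^p(0,\infty)$. A *numerical constant* depends on nothing, in particular not on the plant or on $p$. The notation $A\lesssim B$ means $A\le cB$ for a numerical constant $c$, and $A\asymp B$ means $A\lesssim B\lesssim A$.

### B. Linear Time-Invariant Systems

Let $\mathcal M$ be the Banach algebra of Laplace transforms of finite measures on $[0,\infty)$, with the total variation norm $\|\cdot\|$. For $F\in\mathcal M$, the number $\|F\|$ bounds the $L^p$ gain of $F$ for every $p\in[1,\infty]$. In estimates on the imaginary axis, $F'$ denotes the derivative of $\omega\mapsto F(j\omega)$.

For a plant $G$ and a controller $C$, put $L=GC$ and $S=1/(1+L)$. We say that $C$ *stabilizes* $G$ if $S$, $GS$ and $CS$ belong to $\mathcal M$.

## III. Problem Statement

The plant is $G(s)=e^{-ds}G_0(s)$. Its impulse response is $g(t)=g_0(t-d)$ for $t>d$, and zero otherwise.

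**Assumption 1.** The dead time $d$ is positive, and $g_0:(0,\infty)\to[0,\infty)$ is integrable, convex and not identically zero.

Such a $g_0$ is nonincreasing, and
$$g_0-g_0(\cdot+\theta)\ \text{ is nonnegative and nonincreasing for every }\theta\ge0. \tag{1}$$
The step response $\Gamma(t)=\int_0^tg_0$ is concave on $[0,\infty)$. We set $\Gamma(t)=0$ for $t<0$.

**Example 1.** The assumption allows parallel connections $G_0=\sum_i k_i/(s+\lambda_i)$ with $k_i,\lambda_i>0$, fractional lags $(1+Ts)^{-\alpha}$ with $0<\alpha\le1$, and the heat conduction model $\tanh(\sqrt s)/\sqrt s$.

The relay has hysteresis $\varepsilon\in[0,G(0))$, where $\varepsilon=0$ is the ideal relay. It drives the plant $y=g*v$ with $v\in\{-1,1\}$. It switches from $1$ to $-1$ at the infimum of the subsequent times with $y>\varepsilon$, and back at the infimum of the subsequent times with $y<-\varepsilon$.

A *relay experiment* starts from a steady state: $v(t)=v_0\in[-1,0]$ for $t<0$, and the relay takes over with $v(0)=1$. Positive steady states are covered by reversing all signs.

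**Definition 1.** A *slow self-oscillation* is a periodic solution of the relay loop on $\mathbb R$ whose consecutive switches are more than $d$ apart.

From an oscillation with amplitude $a=\max|y|$ and period $2h$, the autotuner estimates the ultimate gain as $K_u=4/(\pi a)$. It returns the Ziegler–Nichols PI controller
$$C(s)=k_p\Big(1+\frac1{T_is}\Big),\qquad k_p=0.45K_u=\frac{1.8}{\pi a},\qquad T_i=\frac{2h}{1.2}=\frac{5h}3. \tag{2}$$

Performance is measured in the loop $y=g*(v+w)$ with load $w$ and set point $r$, where all signals vanish for $t<0$. The controller (2) acts on $r-y$.

**Definition 2.** An *admissible controller* is any causal map $(r,y)\mapsto v$ for which the loop is well defined, and for which $v$ vanishes on $[0,t]$ whenever $r$ and $y$ do.

An admissible controller may be nonlinear or time-varying. It may be designed for the given plant, norm and shape of the load. It may not act on a load before seeing its effect.

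## IV. Self-oscillations via contraction

As the state at a switching time, we use the future slope that the output would have if the relay stopped switching. After normalizing its sign, this slope belongs to
$$X=\Big\{f:\ f\text{ and }2g_0-f\text{ are nonnegative and nonincreasing on }(0,\infty),\ \int_0^\infty f=G(0)-\varepsilon\Big\}.$$
By Helly's selection theorem and dominated convergence, $X$ is compact in $L^1$. For $f\in X$, define
$$Y_f(\tau)=\varepsilon+\int_0^\tau f-2\Gamma(\tau-d)\quad(\tau\ge0),\qquad q_f(\tau)=2g_0(\tau-d)-f(\tau)\quad(\tau>d).$$

**Lemma 1.** Let Assumption 1 hold. For $f\in X$, the equation $Y_f(h_f)=-\varepsilon$ has exactly one solution $h_f>d$, and
$$\Psi f:=q_f(\cdot+h_f)$$
belongs to $X$. For every relay experiment there is an $f_1\in X$ such that, with $f_{n+1}=\Psi f_n$, the switching times $t_1<t_2<\cdots$ satisfy
$$t_{n+1}-t_n=h_{f_n},\qquad(-1)^{n-1}y(t_n+\tau)=Y_{f_n}(\tau)\quad\text{for }0\le\tau\le h_{f_n}+d.$$

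In these coordinates the switching map cannot increase distances.

**Lemma 2.** Under Assumption 1, $\|\Psi f-\Psi\tilde f\|_1\le\|f-\tilde f\|_1$ for all $f,\tilde f\in X$. If $f\ne\tilde f$, then $\|\Psi^nf-\Psi^n\tilde f\|_1<\|f-\tilde f\|_1$ for some $n$.

## V. Main Results

We follow the autotuner from the experiment to the closed loop, and then examine what happens without convexity.

### A. Convergence of the experiment

**Theorem 1.** Let Assumption 1 hold and $0\le\varepsilon<G(0)$. Up to time shifts, there is exactly one slow self-oscillation $y_*$. Its switches are equally spaced, at a distance $h$. It satisfies $y_*(t+h)=-y_*(t)$ and is monotone between its maximum and its minimum. Its amplitude $a$ exceeds $\varepsilon$, and
$$d<h\le\frac{2a}{a-\varepsilon}\,d,\qquad \tfrac12\Gamma(h)\le a\le\Gamma(h). \tag{3}$$
Every relay experiment converges to it. That is, if time $0$ is a switch to $-1$ for $y_*$, then $t_{n+1}-t_n\to h$ and $(-1)^{n-1}y(t_n+\cdot)\to y_*$ uniformly on $[0,h]$.

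**Remark 1.** For the ideal relay, (3) places the period in $(2d,4d]$. This is the continuous-time counterpart of [15, Cor. 2]. Faster oscillations, like those of [15, Cor. 1], may coexist with $y_*$, but an experiment started from a steady state never approaches them.

### B. Stability and robustness of the tuned loop

From now on, $a$ and $h$ are the values given by Theorem 1.

**Theorem 2.** Let Assumption 1 hold and $0\le\varepsilon<G(0)$.

1. The controller (2) stabilizes $G$. So does every PI controller with $0<k_p\le1.8/(\pi a)$ and $5h/3\le T_i<\infty$.
2. There is a numerical constant $M$ such that, if $\varepsilon\le a/2$, the controller (2) gives
$$\|S\|\le M,\quad\|GS\|\le Ma,\quad\|CS\|\le\frac Ma,\quad\Big\|\frac Ss\Big\|\le Mh,\quad\Big\|\frac{GS}s\Big\|\le Mah. \tag{4}$$

The first bound in (4) yields gain and phase margins that are uniform over the class. The last two bound the integrated absolute errors after unit steps in the set point and in the load. All right-hand sides depend on the plant only through the measured quantities.

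### C. Optimality up to a constant

**Theorem 3.** There is a numerical constant $M$ with the following property. Let Assumption 1 hold, $\varepsilon\le a/2$ and $p\in[1,\infty]$. Denote by $y_{\rm PI}$ the output under (2), and by $y_{\mathcal K}$ the output under an arbitrary admissible controller $\mathcal K$.

1. If $r$ is a step and $w=0$, then $\|r-y_{\rm PI}\|_p\le M\|r-y_{\mathcal K}\|_p$.
2. If $r=0$ and $w$ is bounded, nonnegative and nonincreasing on $[0,\infty)$, then $\|y_{\rm PI}\|_p\le M\|y_{\mathcal K}\|_p$.
3. If $r=0$, then
$$\sup_{0\ne w\in L^p}\frac{\|y_{\rm PI}\|_p}{\|w\|_p}\le M\sup_{0\ne w\in L^p}\frac{\|y_{\mathcal K}\|_p}{\|w\|_p}.$$

The comparison is made for each plant separately. In item 2 it is also made for each load separately, which covers steps, pulses and decaying exponentials. Thus the same PI controller is near-optimal for integrated absolute error, integrated squared error and peak error. By item 3, it is also near-optimal for the $H^\infty$ and $L^1$ problems of load rejection. The constant that our estimates produce is large; the content of the theorem is its independence of the plant.

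The experiment does not have to run forever.

**Corollary 1.** Let Assumption 1 hold and $\varepsilon\le a/2$. There is a numerical $\delta>0$ such that stability, (4) and Theorem 3 remain valid, with a larger numerical $M$, when (2) is computed from values of $a$ and $h$ with relative errors at most $\delta$. Every relay experiment supplies such values after finitely many switches.

### D. Absence of a guarantee without convexity

**Theorem 4.** Let $\varepsilon=0$.

1. Let $d=1$, and let $g_0$ be the indicator function of $(0,4m+2)$, where $m\ge0$ is an integer. The experiment with $v_0=0$ reaches, in finite time, a slow self-oscillation that does not depend on $m$. Every rational controller with $0<\lim_{s\to0}sC(s)<\infty$ fails to stabilize the plant for all sufficiently large $m$.
2. For every PI controller with $k_p,T_i>0$, there is a plant $\kappa e^{-ds}/(s+\lambda)^2$ with $\kappa,\lambda,d>0$ that it does not stabilize and that has a slow self-oscillation of amplitude $1$ and period $2$.

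By item 1, monotonicity of $g_0$ is insufficient for any tuning rule that produces such controllers, even one that uses the entire waveform of the oscillation. Item 2 reflects the familiar fact that PI control cannot stabilize a double integrator.

**Remark 2.** The self-oscillation and the instability in item 1 also occur for impulse responses that are strictly decreasing on an infinite support, as assumed in [15]. See Appendix H.

## VI. Conclusion

For stable plants with dead time and convex impulse response, the relay experiment converges from a steady state and the Ziegler–Nichols PI controller is stabilizing. With hysteresis at most half the amplitude, a complete model and an arbitrary controller structure improve the criteria of Theorem 3 by at most a numerical factor. We have not determined the best factor or a plant-independent duration of the experiment. Sampling, and noise during the experiment, also remain to be treated.

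## Appendix

### A. Auxiliary Results

We use three classical facts.

**Lemma 3.**

1. (Paley–Wiener; see [17].) If $D-1$ is the Laplace transform of a function in $L^1(0,\infty)$, and $D$ has no zero in $\operatorname{Re}s\ge0$, then $1/D\in\mathcal M$.
2. If $F\in\mathcal M$ and $F(j\,\cdot)$ is locally absolutely continuous, then $\|F\|^2\lesssim\int_{\mathbb R}(|F|^2+|F'|^2)\,d\omega$.
3. (Hardy's inequality; see [18].) If $F$ is the Laplace transform of a function in $L^1(0,\infty)$ and $F(j\,\cdot)$ is locally absolutely continuous, then $\|F\|\lesssim\int_{\mathbb R}|F'|\,d\omega$.

Item 2 follows from Plancherel's theorem and the Cauchy–Schwarz inequality.

Under Assumption 1, $g_0$ is a mixture of ramps with respect to the nonnegative measure $\mu=g_0''$:
$$g_0(t)=\int_{(0,\infty)}(W-t)_+\,\mu(dW).$$
Therefore, with $x=\omega W$,
$$G_0(j\omega)=\int R_W\,\mu(dW),\qquad R_W=\frac{1-jx-e^{-jx}}{\omega^2}=\frac{(1-\cos x)-j(x-\sin x)}{\omega^2}. \tag{5}$$
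The next estimates, and their combination with Hardy's inequality, are due to Shea and Wainger [18].

**Lemma 4.** For $\omega>0$, we have $\operatorname{Re}G_0\ge0>\operatorname{Im}G_0$ and
$$|G_0|\asymp\Gamma(1/\omega),\qquad|G_0'|\lesssim\int_0^{1/\omega}tg_0(t)\,dt\lesssim\frac{|G_0|}\omega,\qquad\int_0^1\frac{|G_0'|}{|G_0|^2}\,d\omega\lesssim\frac1{\Gamma(1)}.$$

*Proof.* The signs follow from (5). For a single ramp,
$$\operatorname{Re}R_W-\operatorname{Im}R_W\asymp\min\{W^2,W/\omega\}\asymp\int_0^{1/\omega}(W-t)_+\,dt,$$
$$|R_W'|\lesssim\min\{W^3,W/\omega^2\}\asymp\int_0^{1/\omega}t(W-t)_+\,dt.$$
Integration against $\mu$ gives the pointwise estimates. The mean $\bar\Gamma(\rho)=\rho^{-1}\int_0^\rho\Gamma$ satisfies $\Gamma/2\le\bar\Gamma\le\Gamma$ and $\bar\Gamma'(\rho)=\rho^{-2}\int_0^\rho tg_0(t)\,dt$. With $\rho=1/\omega$, the last integral in the lemma is therefore $\lesssim\int_1^\infty\bar\Gamma'/\bar\Gamma^2\le2/\Gamma(1)$. $\square$

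The following lemma expresses what a measured amplitude reveals about $g_0$.

**Lemma 5.** For $h>0$, put
$$\sigma(\tau)=\sum_{i\ge0}(-1)^ig_0(\tau+ih),\qquad a=\int_0^h\sigma. \tag{6}$$

1. We have $a=\int a_W\,\mu(dW)$, where $a_W=\frac12W^2-(W-h)_+^2$ for $W\le2h$, and $a_W\ge2t(W-t)_+$ for all $W>0$ and $0<t\le h/4$.
2. For $t>0$, we have $tg_0(t)\le a\max\{\frac12,2t/h\}$.
3. For $0<\ell\le h$, we have $\ell\,g_0(h-\frac34\ell)\le2\int_{h-\ell}^h\sigma$.

*Proof.* For the ramp of width $W$, the series in (6) equals $\phi(W-\tau)$. Here $\phi(u)=0$ for $u\le0$, and $2\phi(u)=u+\operatorname{dist}(u,2h\mathbb Z)$ for $u\ge0$. We claim that
$$2\int_{u-\ell}^u\phi\ge\ell\,(u-\ell/4)_+\qquad(0<\ell\le h). \tag{7}$$
For $u\le\ell$, the left side is $u_+^2$, and (7) follows from $(u-\ell/2)^2\ge0$. For $u\ge\ell$, the term $u$ in $2\phi$ contributes $\ell(u-\ell/2)$, and the distance term contributes at least $\ell^2/4$.

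Item 3 follows by taking $u=W-h+\ell$ and integrating against $\mu$.

In item 1, $a_W=\int_{W-h}^W\phi$, which gives the formula for $W\le2h$. If $W\le h$, then $a_W=W^2/2\ge2t(W-t)_+$. If $W\ge h$, then (7) gives $a_W\ge\frac h2(W-\frac h4)\ge2t(W-t)$ for $t\le h/4$.

Integrating this bound proves item 2 for $t\le h/4$. For larger $t$, use $g_0(t)\le g_0(h/4)\le2a/h$. $\square$

**Lemma 6.** For $x\ge0$, we have $\varphi(x):=x-\sin x-\frac12(1-\cos x)\le1.41\,(x-1)_+$.

*Proof.* On $(0,1]$, the derivative $\varphi'(x)=\sin\frac x2\,(2\sin\frac x2-\cos\frac x2)$ changes sign once, from negative to positive. Since $\varphi(0)=0$ and $\varphi(1)<-0.07$, the claim holds on $[0,1]$.

For $x\ge1$, the right side minus the left side is $0.41x-0.91+\sin x-\frac12\cos x$. At a local minimum, $\cos x+\frac12\sin x=-0.41$ and
$$\sin x-\tfrac12\cos x=-\sqrt{1.25-0.41^2}>-1.041.$$
The first such point exceeds $4.8$, and $0.41\cdot4.8-0.91-1.041>0$. $\square$

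### B. Proof of Lemma 1

By (1),
$$q_f=2[g_0(\cdot-d)-g_0]+[2g_0-f]$$
is nonnegative and nonincreasing on $(d,\infty)$. On $(0,d]$, the function $Y_f$ is nondecreasing and exceeds $\varepsilon$. After $d$ it has slope $-q_f$, and it tends to $-G(0)<-\varepsilon$. It therefore crosses $-\varepsilon$ exactly once after $d$, with negative slope.

The function $\Psi f$ is nonnegative and nonincreasing, with integral $Y_f(h_f)-Y_f(\infty)=G(0)-\varepsilon$. By (1),
$$2g_0-\Psi f=2[g_0-g_0(\cdot+h_f-d)]+f(\cdot+h_f)$$
is also nonnegative and nonincreasing. Hence $\Psi f\in X$.

If the relay never switched, the output of an experiment would be $v_0G(0)+(1-v_0)\Gamma(t-d)$. Thus $t_1=d+\theta$, where $\theta\ge0$ solves $(1-v_0)\Gamma(\theta)=\varepsilon-v_0G(0)$. The slope from that time on would be $f_1=(1-v_0)g_0(\cdot+\theta)$. Its integral is $G(0)-\varepsilon$, and
$$2g_0-f_1=(1+v_0)g_0+(1-v_0)[g_0-g_0(\cdot+\theta)].$$
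So $f_1\in X$.

Suppose that, without the switches at $t_n$ and later, $(-1)^{n-1}y(t_n+\tau)$ would equal $\varepsilon+\int_0^\tau f_n$. The switch at $t_n$ subtracts $2\Gamma(\tau-d)$, which gives $Y_{f_n}$. The next switch therefore occurs at $\tau=h_{f_n}$, and it has no effect for another $d$ time units. Finally, $-Y_{f_n}(h_{f_n}+\tau)=\varepsilon+\int_0^\tau\Psi f_n$, which completes the induction. $\square$

### C. Proof of Lemma 2

Write $h=h_f$ and $\tilde h=h_{\tilde f}$, and assume $h\le\tilde h$ by symmetry. Put $u=f-\tilde f$, so that $u=q_{\tilde f}-q_f$ on $(d,\infty)$. Since $q_f$ and $q_{\tilde f}$ are nonincreasing,
$$\Psi\tilde f(\tau)-\Psi f(\tau)=q_{\tilde f}(\tau+\tilde h)-q_f(\tau+h)\le\min\{u(\tau+h),u(\tau+\tilde h)\}.$$
Both $u$ and $\Psi\tilde f-\Psi f$ have integral zero. Hence
$$\|\Psi f-\Psi\tilde f\|_1\le2\int_0^\infty\min\{u_+(\tau+h),u_+(\tau+\tilde h)\}\,d\tau\le2\int_0^\infty u_+=\|u\|_1.$$

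Suppose that equality holds. Then, almost everywhere, $u_+$ vanishes on $(0,\tilde h)$ and $u_+(\tau+h)=u_+(\tau+\tilde h)$. If $h<\tilde h$, this forces $u_+=0$ and hence $u=0$, a contradiction. So $h=\tilde h$ and $\Psi f-\Psi\tilde f=-u(\cdot+h)$.

If equality holds at every iteration, it follows that $\|u\|_1\le\int_{nd}^\infty|u|$ for all $n$. Thus $u=0$. $\square$

### D. Proof of Theorem 1

We use Edelstein's compactness argument [19]. Let $f_*$ minimize $\|f-\Psi f\|_1$ on $X$. If $\Psi f_*\ne f_*$, then some $\Psi^nf_*$ gives a smaller value by Lemma 2. So $f_*$ is a fixed point.

For $f\in X$, the distances $\|\Psi^nf-f_*\|_1$ decrease to a limit $\beta$. Any accumulation point $\bar f$ of the orbit satisfies $\|\Psi^n\bar f-f_*\|_1=\beta$ for all $n\ge0$. Lemma 2 then gives $\beta=0$. Thus every orbit converges to $f_*$.

Put $h=h_{f_*}$ and define $\sigma$ by (6). The fixed point equation gives $q_{f_*}(\tau)=2g_0(\tau-d)-q_{f_*}(\tau+h)$. Iterating it yields $q_{f_*}(d+\tau)=2\sigma(\tau)$. In particular, $\sigma$ is nonnegative and nonincreasing. Moreover, $Y_{f_*}(\tau+h)=-Y_{f_*}(\tau)$ for $0\le\tau\le d$.

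Let $v_*$ be the square wave with $v_*=-1$ on $[0,h)$ and $v_*(t+h)=-v_*(t)$, and put $y_*=g*v_*$. On $[d,d+h]$, both $y_*$ and $Y_{f_*}$ have slope $-2\sigma(\cdot-d)$, and each takes opposite values at the two endpoints. So they coincide there, and by symmetry on $[0,d+h]$. Hence $y_*$ is a slow self-oscillation of the stated shape, with
$$a=\int_0^h\sigma,\qquad a+\varepsilon=2\int_0^{h-d}\sigma,\qquad a-\varepsilon=2\int_{h-d}^h\sigma>0. \tag{8}$$

Since $\sigma$ is nonincreasing, $(a+\varepsilon)/(h-d)\ge(a-\varepsilon)/d$. This is the upper bound on $h$ in (3). The identity $\sigma(\tau)+\sigma(\tau+h)=g_0(\tau)$ gives $g_0/2\le\sigma\le g_0$, and hence the bounds on $a$.

In an experiment, $\sup|Y_{f_n}-Y_{f_*}|\le\|f_n-f_*\|_1\to0$. Because $Y_{f_*}$ crosses $-\varepsilon$ with negative slope, $h_{f_n}\to h$. Lemma 1 now gives the stated convergence.

Finally, consider any slow self-oscillation, with switching times $t_n$. Without the switches at $t_n$ and later, its sign-normalized output would rise from $\varepsilon$ to $G(0)$ with slope
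$$f_n(\tau)=2\sum_{i\ge1}(-1)^{i-1}g_0(\tau+t_n-t_{n-i}-d).$$
Grouping the terms of $f_n$ and of $2g_0-f_n$ in pairs and using (1) shows that $f_n\in X$. As in Lemma 1, $f_{n+1}=\Psi f_n$. This orbit is periodic and converges to $f_*$, so it is constant. Uniqueness follows. $\square$

### E. Proof of Theorem 2

Rescale time and output so that $d=a=1$. Then $h>1$, and the controllers in item 1 satisfy $k_p<0.573$ and $T_i\ge5h/3$. By (8) and Lemma 5,
$$\int a_W\,\mu(dW)=1,\qquad g_0(h-\tfrac34)\le1. \tag{9}$$
For $\omega>0$,
$$L(j\omega)=k_pe^{-j\omega}(1-j\eta)G_0(j\omega),\qquad\eta=\frac1{\omega T_i}\le\frac{0.6}{\omega h}.$$
Steps 1–3 show that $L(j\omega)\notin(-\infty,-1]$.

*Step 1: $\omega\ge3/2$.* With $u=W-h$, we claim that
$$|R_W|\le a_W+\tfrac47(u+\tfrac34)_+. \tag{10}$$
If $u\le1$, then $W\le2h$ and $|R_W|\le W^2/2=a_W+u_+^2$. This suffices, because $u^2\le\frac47(u+\frac34)$ on $[0,1]$.

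If $u\ge1$, then $x\ge3$, and (5) gives
$$|R_W|\le\frac{1+\sqrt{1+x^2}}{\omega^2}\le\frac{x+7/6}{\omega^2}\le\frac23(u+h)+\frac{14}{27}.$$
By Lemma 5.1 with $t=h/4$, the right side of (10) is at least $\frac38h^2+\frac12hu+\frac47u+\frac37$. This lower bound minus the upper bound for $|R_W|$ is increasing in both $u\ge1$ and $h\ge1$. At $u=h=1$ it equals $\frac{15}8-\frac{50}{27}>0$, which proves (10).

Integrating (10) and using (9) gives $|G_0|\le11/7$. Since $\eta\le0.4$,
$$|L(j\omega)|\le0.573\cdot\sqrt{1.16}\cdot\tfrac{11}7<0.97. \tag{11}$$

*Step 2: $1\le\omega\le3/2$.* Put $\zeta=-e^{j\omega}/(1-j\eta)$, so that $L=-k_pG_0/\zeta$. We separate $k_pG_0$ from $\zeta$ by the real-linear functional $\Lambda(z)=-\operatorname{Im}z-\frac12\operatorname{Re}z$. Direct computation, (5) and Lemma 6 give
$$\Lambda(\zeta)=N(\omega,\eta):=\frac{(1-\frac\eta2)\sin\omega+(\frac12+\eta)\cos\omega}{1+\eta^2},\qquad\Lambda(k_pG_0)\le0.808\,\frac{g_0(1/\omega)}\omega.$$
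There are two cases.

- (A) If $h-\frac34\le1/\omega$, then (9) gives $\Lambda(k_pG_0)\le b(\omega):=0.808/\omega$. Also, $\eta\le\bar\eta:=3/5$.
- (B) Otherwise, $\omega h>1+\frac34\omega\ge\frac74$. Lemma 5.2 gives $\Lambda(k_pG_0)\le b(\omega):=1.616/(1+\frac34\omega)$. Also, $\eta\le\bar\eta:=12/35$.

In each case we claim that $N-b\ge0.03$ on $[1,\frac32]\times[0,\bar\eta]$. For fixed $\eta$, the difference is concave in $\omega$. For fixed $\omega$, the set of $\eta$ on which $N$ is at least a given positive number is an interval. It therefore suffices to check the corners:

| Case | $\omega$ | $N(\omega,0)\ge$ | $N(\omega,\bar\eta)\ge$ | $b(\omega)\le$ |
|---|---|---|---|---|
| A | $1$ | $1.111$ | $0.870$ | $0.808$ |
| A | $3/2$ | $1.032$ | $0.570$ | $0.539$ |
| B | $1$ | $1.111$ | $1.031$ | $0.924$ |
| B | $3/2$ | $1.032$ | $0.792$ | $0.761$ |

Since $\Lambda(\zeta)>0$, this excludes $k_pG_0=\rho\zeta$ for every $\rho\ge1$. Since $|\zeta|\le1$, it also gives
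$$|1+L|\ge|\zeta-k_pG_0|\ge\tfrac2{\sqrt5}\cdot0.03. \tag{12}$$

*Step 3: $0<\omega\le1$.* By Lemma 4, $\arg G_0\in[-\pi/2,0)$. Hence
$$0>\arg L\ge-\pi+\arctan(5\omega/3)-\omega\ge-\pi+0.03\,\omega,$$
where we used the concavity of $\arctan$ and $\arctan(5/3)>1.03$. Thus $L$ is not real, and
$$|1+L|\ge|L|\sin(0.03\,\omega). \tag{13}$$

*Step 4: stability.* Let
$$D(s)=\frac s{s+1}(1+L(s))=\frac{s+k_p(s+1/T_i)G(s)}{s+1}.$$
Then $D(0)>0$, and $D-1$ is the Laplace transform of an integrable function. In particular, $D\to1$ at infinity in the closed right half-plane.

By Steps 1–3, the principal argument of $1+L(j\omega)$ is continuous for $\omega>0$. Its limits at $0$ and $\infty$ are $-\pi/2$ and $0$. The corresponding limits for $j\omega/(j\omega+1)$ are $\pi/2$ and $0$. So the argument of $D(j\omega)$ has no net change on $[0,\infty)$, nor, by conjugation, on $(-\infty,0]$.

By the argument principle, $D$ has no zero in $\operatorname{Re}s\ge0$. Lemma 3.1 gives $1/D\in\mathcal M$. Since
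$$S=\frac s{s+1}\cdot\frac1D,\qquad CS=\frac{k_p(s+1/T_i)}{s+1}\cdot\frac1D,$$
item 1 follows.

*Step 5: a uniform bound on $\|S\|$.* Now let $C$ be given by (2), and let $\varepsilon\le1/2$. By (3) and the concavity of $\Gamma$,
$$h\le4,\qquad\Gamma(t)\ge t/4\quad(0\le t\le1). \tag{14}$$
For $0<\omega\le1$, Lemma 4 gives $|G_0|\gtrsim1$ and $|L|\asymp|G_0|/\omega$. Together with (11)–(13), this shows that $|S|\lesssim1$ on the whole axis. Since $S=(1-S)/L$, $S'=-S^2L'$ and $|L'|\lesssim|L|/\omega$ for $\omega\le1$, we obtain
$$|S|\lesssim\frac\omega{|G_0|},\qquad|S'|\lesssim1\qquad(0<\omega\le1). \tag{15}$$

At high frequencies, $L$ does not decay uniformly over the class. We therefore split $G_0=G_1+G_2$, where $G_1$ collects the ramps with $W\le1$. These ramps have mass $W^2/2=a_W$ and are supported in $[0,1]$. By (9), $\|G_1\|\le1$ and $|G_1'|\le1$. As $k_p<0.573$, a Neumann series shows that
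$$B=\frac1{1+k_pe^{-s}G_1}\qquad\text{satisfies}\qquad\|B\|\lesssim1,\quad|B'|\lesssim1.$$

For $W>1$, Lemma 5.1 with $t=1/4$ gives $a_W\ge3W/8$. The impulse response of $G_2$ is therefore bounded by $8/3$. Lemma 4, applied to $G_2$, yields $|G_2|+|G_2'|\lesssim1/\omega$ for $\omega\ge1$. In particular, $|G_0|$, $|G_0'|$ and $|S'|$ are $\lesssim1$ there. The identity
$$S-B=-k_pe^{-s}BS\Big(G_2+\frac{G_0}{T_is}\Big)$$
and (15) now show that
$$|S-B|+|(S-B)'|\lesssim\frac1{1+|\omega|}\qquad(\omega\ne0).$$
As $S-B$ is continuous at $0$, Lemma 3.2 gives $\|S-B\|\lesssim1$. Hence $\|S\|\lesssim1$.

*Step 6: the remaining bounds.* The function
$$F=\frac S{s(s+1)}=\frac1{(s+1)^2D}$$
is the Laplace transform of an integrable function. For $\omega\ge1$, we have $|F'|\lesssim\omega^{-2}$.

For $0<\omega\le1$, (15) gives $|1/D|\lesssim1/|G_0|\lesssim1$, while $|D'|\lesssim1+|G_0|+|G_0'|$. Thus $|F'|\lesssim1+|G_0'|/|G_0|^2$. Lemma 4, (14) and Lemma 3.3 give $\|F\|\lesssim1$.

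The rest of (4) follows from $T_i\asymp1$ and the identities
$$\frac Ss=\frac S{s+1}+F,\qquad CS=k_pS+\frac{k_p}{T_i}\cdot\frac Ss,\qquad\frac{GS}s=\frac{1-S}{k_p(s+1/T_i)},$$
together with $\|s/(s+1/T_i)\|=2$. $\square$

### F. Proof of Theorem 3

Again let $d=a=1$. Denote the unit step responses of $S$ and $GS$ by $e_r$ and $e_w$. By (4), their $L^1$ and $L^\infty$ norms are $\lesssim1$. Hence
$$\|e_r\|_p+\|e_w\|_p\lesssim1\qquad(1\le p\le\infty). \tag{16}$$

The lower bounds use the classical dead-time argument of minimum variance control. Under any controller, $y=0$ on $[0,1]$. For a unit set-point step, this gives $\|r-y_{\mathcal K}\|_p\ge1$, and item 1 follows from (16). If $r=0$, admissibility gives $v=0$ on $[0,1]$. Then $y_{\mathcal K}(t+1)=(g_0*w)(t)$ for $t\in[0,1]$, and
$$\|y_{\mathcal K}\|_p\ge\beta:=\|g_0*w\|_{L^p(0,1)}. \tag{17}$$

For item 3, let $w$ be the indicator function of $[0,1]$. Then $\|w\|_p=1$, and $\beta\ge\int_0^1\Gamma\ge1/8$ by (14). On the other hand, the gain under (2) is at most $\|GS\|\lesssim1$.

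For item 2, define on $(0,\infty)$
$$g^\sharp=\min\{g_0,g_0(\tfrac12)\},\quad g^\flat=g_0-g^\sharp,\qquad w^\sharp=\min\{w,w(\tfrac12)\},\quad w^\flat=w-w^\sharp.$$
Up to the delay, $y_{\rm PI}$ is the response of $S$ to
$$g_0*w=g^\flat*w^\flat+g^\sharp*w^\flat+g_0*w^\sharp.$$
The first term is supported in $[0,1]$ and lies between $0$ and $g_0*w$. It contributes at most $\|S\|\beta$.

Extended by zero to negative times, $g^\sharp$ and $w^\sharp$ are primitives of measures with total variation at most $2g_0(\frac12)$ and $2w(\frac12)$, respectively. By Young's inequality, the other two terms contribute at most
$$2g_0(\tfrac12)\,\|e_r\|_p\int_0^{1/2}w\qquad\text{and}\qquad2w(\tfrac12)\,\|e_w\|_p.$$
For $t\in[\frac14,\frac12]$, monotonicity and (14) give
$$(g_0*w)(t)\ge\tfrac12g_0(\tfrac12)\int_0^{1/2}w,\qquad(g_0*w)(t)\ge w(\tfrac12)\Gamma(\tfrac14)\ge\tfrac1{16}w(\tfrac12).$$
The number $\beta$ is at least one quarter of each of these lower bounds. By (16), $\|y_{\rm PI}\|_p\lesssim\beta$, and (17) completes the proof. $\square$

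### G. Proof of Corollary 1

Let the perturbed controller have parameters $\hat k_p$ and $\hat T_i$. It equals $C(1+\Delta)$, where
$$\Delta=\frac{\hat k_p}{k_p}\cdot\frac{s+1/\hat T_i}{s+1/T_i}-1,\qquad\|\Delta\|\lesssim\delta\quad\text{for }\delta\le\tfrac12.$$
Its sensitivity function is $SQ$, with $Q=(1+(1-S)\Delta)^{-1}$. By (4), a sufficiently small numerical $\delta$ ensures $\|Q\|\le2$ and $\|\Delta\|\le1$. All transfer functions in (4), and all error signals in Theorem 3, are multiplied by $Q$ or by $(1+\Delta)Q$. Their norms thus grow by a factor of at most $4$. Finally, Theorem 1 gives $t_{n+1}-t_n\to h$, and the peak values $|y(t_n+d)|$ tend to $a$. $\square$

### H. Proof of Theorem 4

*Item 1.* Put $W=4m+2$. Let $v$ vanish for $t<0$, equal $1$ on $[0,1)$, and change sign at every positive odd integer. For $t\ge0$, its primitive $U(t)=\int_0^tv$ is a triangular wave of amplitude $1$, with $U(t+2)=-U(t)$. The output is
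$$y(t+1)=U(t)-U(t-W)=\begin{cases}U(t),&t\le W,\\2U(t),&t\ge W.\end{cases}$$
This output reproduces $v$ through the relay. So it is the output of the experiment, and its periodic part does not depend on $m$.

Let $k_i=\lim_{s\to0}sC(s)$. For small $s\ne0$, the equation $1+GC=0$ is equivalent to
$$e^{-Ws}=E(s):=1+\frac{se^s}{C(s)}=1+\frac{s^2}{k_i}+O(s^3).$$
Fix a small $\omega_0>0$ with $0<|E(j\omega_0)|<1$.

Suppose that $C$ stabilizes the plant for infinitely many $m$. Along a subsequence of these, $e^{-jW\omega_0}\to\xi$ with $|\xi|=1$. With $s=j\omega_0+z/W$, the function $e^{-Ws}-E(s)$ converges locally uniformly in $z$ to $\xi e^{-z}-E(j\omega_0)$. This limit has a zero with $\operatorname{Re}z=-\log|E(j\omega_0)|>0$. By Hurwitz's theorem, $1+GC$ has a zero in the open right half-plane for large $W$ in the subsequence, a contradiction.

For Remark 2, let $\gamma$ be the piecewise affine interpolant of $\gamma(4i)=2^{-i}$, $i\ge0$. Its ramps have widths in $4\mathbb Z$. By (5), it acts as $1/s$ on every harmonic of a square wave of period $4$. Hence $\frac2{2+\delta}(g_0+\delta\gamma)$ has the same self-oscillation as $g_0$. It is positive and strictly decreasing, and the unstable zero persists for small $\delta>0$.

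*Item 2.* Let $v$ be the square wave with $v=1$ on $[0,1)$ and $v(t+1)=-v(t)$. The periodic response of $(s+\lambda)^{-2}$ is
$$x_\lambda(t)=\sum_{n\ge1\text{ odd}}\frac4{\pi n}\operatorname{Im}\frac{e^{jn\pi t}}{(\lambda+jn\pi)^2}.$$
As $\lambda\downarrow0$, it converges in $C^1$ to the function $x_0$ with $x_0(t)=t(t-1)/2$ on $[0,1]$ and $x_0(t+1)=-x_0(t)$. The zeros of $x_0$ are simple, and $x_0'(0)=-1/2$. Every term of the series for $x_\lambda(0)$ is negative. So, for small $\lambda$, the zeros of $x_\lambda$ form a set $\mathbb Z-d_\lambda$, with $d_\lambda>0$ and $d_\lambda\to0$.

Choose $d=d_\lambda$ and $\kappa=1/\max|x_\lambda|$, so that $\kappa\to8$. Then $y=\kappa x_\lambda(\cdot-d)$ is a slow self-oscillation of amplitude $1$ and period $2$. With $k_i=k_p/T_i>0$, the characteristic function
$$s(s+\lambda)^2+\kappa(k_ps+k_i)e^{-ds}$$
converges locally uniformly to $s^3+8k_ps+8k_i$. This polynomial has a negative real root, and its roots sum to zero. It therefore has a root in the open right half-plane, and Hurwitz's theorem completes the proof. $\square$
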